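\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\Net}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Ack}{Ack}
\DeclareMathOperator{\vote}{vote}

\title{Arbitrary-Accuracy Approximation with Continuous Activations:\\
$\Theta(d\,\alpha(d))$ Weights or $\Theta(d)$ Neurons without Skip Connections}
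\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the size of the smallest standard feedforward network with a continuous activation that approximates every continuous function on $[0,1]^d$ to arbitrary accuracy in the uniform norm. Skip connections are not allowed. The minimum number of nonzero weights is $\Theta(d\,\alpha(d))$, where $\alpha$ is the inverse Ackermann function. The minimum number of hidden neurons is $\Theta(d)$, and this order is attained at depth $O(\log\log d)$. At depth $L$, a suitable smooth activation needs only $O(d^{1+6\cdot0.96^L})$ neurons. The two optimal orders hold for every continuous activation that admits a fixed-size universal network at all, but no family of networks attains both at once. The constructions rest on a dimension-reduction theorem: for $1\le b\le d$, every continuous function of $d$ variables is uniformly approximable by a continuous function of $O(d/b)$ continuous features, each depending on only $O(b^3)$ fixed linear forms.
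\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{fixed-size} universal approximator is a single network architecture that approximates every $f\in C([0,1]^d)$ to every accuracy $\varepsilon$ by a change of its parameters alone. \citet{maiorov1999} obtained the first one from the superposition theorem of \citet{kolmogorov1957}, and later work made the activation computable or elementary \citep{guliyev2018,yarotsky2021,zhang2022}. Recently, \citet{cheng2026} showed that the minimum number of hidden neurons is exactly $d+1$ for $d\ge2$. Their network has $2d+1$ nonzero weights, and its activation is discontinuous. They proved that $d+1$ neurons do not suffice with a continuous activation when $d=2$, and asked for the minimum in the continuous case. This paper studies that question and its counterpart for weights.

\paragraph{How many weights does continuity cost?}
The published uniform approximators with continuous activations that we know of inherit the quadratic size of Kolmogorov's formula. The general statement is due to \citet[Corollary~1]{yarotsky2021}: an activation that works for $d=1$ works for every $d$, with $O(d^2)$ neurons and connections. \citet{maiti2024} need only $O(d)$ \emph{distinct} parameters, but their subnetworks are repeated and the number of connections stays quadratic. Linear size is known under the weaker $L^p$ criterion \citep{li2026,cheng2026}. We prove that in the uniform norm \textbf{the minimum number of weights is $\Theta(d\,\alpha(d))$}, where $\alpha$ is the inverse Ackermann function (Theorems~\ref{thm:weights-upper} and~\ref{thm:weights-lower}).

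\paragraph{How many neurons, and at what depth?}
We prove that \textbf{the minimum number of hidden neurons is $\Theta(d)$}, which answers open problem (ii) of \citet{cheng2026} up to a constant factor. Depth $O(\log\log d)$ suffices. At a fixed depth $L$, the exponent of $d$ in our bound approaches $1$ exponentially fast in $L$ (Theorem~\ref{thm:neurons}).

\paragraph{Reducing the number of variables.}
The absence of skip connections is a serious constraint. A layered network with $O(d)$ neurons must narrow to width below $d/2$ after a bounded number of layers, and the rest of the network sees nothing but that narrow layer. By the Borsuk--Ulam theorem, such a layer identifies distant points of the cube. Hence the usual strategy, which first encodes the position of $\bx$ and then looks up $f(\bx)$, cannot be continued past this layer. The first few layers must arrange that $f$ is nearly constant on every set they collapse. Theorem~\ref{thm:reduction} shows that they can do so with features that each read a bounded number of linear forms. Table~\ref{tab:comparison} compares the resulting networks with earlier ones.

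\begin{table}[t]
\caption{Fixed-size universal approximators on $[0,1]^d$ in the uniform norm, with one activation and no skip connections. Weights are counted as connections. The neuron counts for earlier work follow \citep[Table~1]{cheng2026}. ``Any'' means any continuous superexpressive activation (Definition~\ref{def:universal}).}
\label{tab:comparison}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Reference}&\textbf{Activation}&\textbf{Neurons}&\textbf{Weights}&\textbf{Depth}\\
\midrule
\citet{cheng2026}&discontinuous&$d+1$&$2d+1$&$2$\\
\citet{maiorov1999}&analytic&$O(d^2)$&$O(d^2)$&$2$\\
\citet{yarotsky2021}&any&$O(d^2)$&$O(d^2)$&$O(1)$\\
\citet{zhang2022}&$C^0$ EUAF&$O(d^2)$&$O(d^2)$&$11$\\
\midrule
Theorem~\ref{thm:neurons}(i)&$C^\infty$&$O(d^{1+6\cdot0.96^L})$&dense layers&$\le L$\\
Theorem~\ref{thm:neurons}(ii)&any&$O(d)$ \textbf{(optimal)}&dense layers&$O(\log\log d)$\\
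Theorem~\ref{thm:weights-upper}&any&$O(d\,\alpha(d))$&$O(d\,\alpha(d))$ \textbf{(optimal)}&$O(\alpha(d)\log\log d)$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three \textbf{main contributions}.
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{Dimension reduction.} The approximation of a function of $d$ variables reduces to that of a function of $O(d/b)$ variables, by features of $O(b^3)$ linear forms each (Theorem~\ref{thm:reduction}).
\item \textbf{Optimal order of the neuron count.} Repeating the reduction gives $O(d)$ neurons at depth $O(\log\log d)$, and $O(d^{1+\eta})$ neurons at depth $O(\log(1/\eta))$ (Theorem~\ref{thm:neurons}).
\item \textbf{Optimal order of the weight count.} A sparse version has $O(d\,\alpha(d))$ weights. We prove a matching lower bound, valid at every depth and even if each neuron has its own continuous activation (Theorems~\ref{thm:weights-upper} and~\ref{thm:weights-lower}).
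\end{enumerate}
Section~\ref{sec:setting} fixes the notation and states the published results that we use. Sections~\ref{sec:reduction}--\ref{sec:weights} treat the three contributions in turn, and Section~\ref{sec:discussion} lists limitations and open problems. The two longer proofs are in the appendices.

\section{Setting}
\label{sec:setting}

We write $[n]:=\{1,\dots,n\}$. Distances and diameters refer to $\|\cdot\|_\infty$, and $F^{\circ j}$ is the $j$th iterate of $F$.

\paragraph{Networks.}
As in \citep{cheng2026}, $\Net(\bm n;\phi)$ is the class of networks with widths $\bm n=(n_1,\dots,n_L)$ and activation $\phi$:
\begin{equation}
h_0(\bx)=\bx,\qquad h_k(\bx)=\phi\bigl(W_kh_{k-1}(\bx)+\bm b_k\bigr)\quad(k\in[L]),\qquad
\Phi(\bx)=\bm a^\top h_L(\bx)+b_{L+1}.
\label{eq:network}
\end{equation}
Such a network has \emph{depth} $L$ and $n_1+\dots+n_L$ \emph{hidden neurons}. Its \emph{weights} are the nonzero entries of $W_1,\dots,W_L,\bm a$. We view them as the edges of a directed graph whose layer $0$ consists of the inputs and whose layer $L+1$ is the output, so $n_{L+1}=1$. A \emph{pattern} consists of the widths and a set of positions at which weights may be nonzero. A \emph{flexible network} has the form~\eqref{eq:network}, except that each hidden neuron has its own, arbitrary, continuous activation.

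\begin{definition}[Universality and minimal counts]
\label{def:universal}
A pattern is \emph{universal} for $\phi$ if its networks with activation $\phi$ are dense in $C([0,1]^d)$. It is \emph{flexibly universal} if its flexible networks are dense. Let $\nu_d^{\mathrm c}$ be the least number of hidden neurons, and $w_d^{\mathrm c}$ the least number of weights, of a pattern that is universal for some continuous $\phi$. Following \citep{yarotsky2021}, we call $\phi$ \emph{superexpressive} if some pattern is universal for $\phi$ when $d=1$.
\end{definition}

Restriction to an edge of the cube shows that superexpressivity is necessary for universality in any dimension. Continuous examples include the analytic sigmoid of \citep{maiorov1999}, the elementary $C^1$ sigmoid of \citep{yarotsky2021} and the EUAF of \citep{zhang2022}. We also use the enumeration device of \citep{maiorov1999}. Let $P_1,P_2,\dots$ list the polynomials with rational coefficients, let $\xi\in C_c^\infty((-2,2))$ equal $1$ on $[-1,1]$, and put
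\begin{equation}
\varrho(t):=\sum_{i\ge1}\xi(t-4i)\,P_i(t-4i).
\label{eq:lookup}
\end{equation}
Then $\varrho\in C^\infty(\R)$ and $\varrho(t+4i)=P_i(t)$ on $[-1,1]$, so one hidden neuron is universal for $\varrho$ when $d=1$.

\begin{lemma}[Passing to a single activation]
\label{lem:single}
Suppose a pattern with depth $L$, $N$ hidden neurons and $w$ weights is flexibly universal. Then it is universal for $\varrho$. For every continuous superexpressive $\phi$, some pattern with depth $O(L)$, $O(N)$ hidden neurons and $O(w+N)$ weights is universal for $\phi$. The constants depend only on $\phi$.
\end{lemma}
\begin{proof}
The preactivations of a given flexible network lie in some interval $[-M,M]$. By uniform continuity and induction over the layers, the output changes arbitrarily little if all activations are changed sufficiently little on $[-M-1,M+1]$. Replace each neuron by a rescaled copy of the one-dimensional universal network, and merge consecutive affine maps. All copies have the same depth, so no skip connection arises. Each neuron and each edge produces $O(1)$ new edges. For $\varrho$, each copy is a single neuron.
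\end{proof}

\paragraph{The inverse Ackermann function.}
For $t\in\N_+$, let $\Ack_0(t):=t+1$ and $\Ack_{i+1}(t):=\Ack_i^{\circ t}(t)$. Thus $\Ack_2(t)=t2^t$, and $\Ack_i(t)$ is nondecreasing in $i$ and $t$. We set $\alpha(d):=\min\{i\ge1:\Ack_i(i)\ge d\}$. The usual variants of $\alpha$ agree with this one up to a constant factor.

\paragraph{Published results used in the constructions.}
\begin{enumerate}[leftmargin=2.5em,itemsep=2pt,topsep=2pt]
\item[(K)] \emph{Superposition} \citep{kolmogorov1957}. Every continuous function on a compact box in $\R^K$ equals $\sum_{i=1}^{2K+1}g_i\bigl(\sum_{j=1}^K\varphi_{ij}(z_j)\bigr)$ for some continuous $g_i,\varphi_{ij}:\R\to\R$. This is a flexible network of depth $2$ with $O(K^2)$ neurons and weights.
\item[(R)] \emph{Ramanujan multigraphs} \citep[Theorem~1.1]{mss}. For all $r\ge2$ and $k\ge3$, there is a sum $B_0$ of $k$ permutation matrices of size $r\times r$ such that $B_0-\frac kr\bm1\bm1^\top$ has spectral norm at most $2\sqrt{k-1}$.
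\item[(S)] \emph{Superconcentrators} \citep{ddpw}; see also \citep{druckerli}. For every $n$, there is a directed acyclic graph with $n$ inputs, $n$ outputs, $O(n)$ edges and depth $O(\alpha(n))$ in which, for each $j\le n$, any $j$ inputs and any $j$ outputs are joined by $j$ vertex-disjoint paths.
\end{enumerate}

\section{Dimension reduction: from $d$ variables to $O(d/b)$}
\label{sec:reduction}

A matrix $\Lambda\in\R^{n\times d}$ is \emph{in general position} if any $d$ of its rows are linearly independent. An example is $\Lambda_{ji}=j^{\,i-1}$.

\begin{theorem}[Dimension reduction]
\label{thm:reduction}
Let $d,b,r\in\N_+$, where $32$ divides $r$ and $n:=br\ge2d$. There are sets $S_1,\dots,S_r\subseteq[n]$, each of size at most $K:=2^{37}b^3$, with the following property. Let $\Lambda\in\R^{n\times d}$ be in general position, and let $\Lambda_t$ consist of its rows indexed by $S_t$. For every $f\in C([0,1]^d)$ and $\varepsilon>0$, there are continuous maps $\psi_t:\R^{S_t}\to[0,1]^3$ and $G:[0,1]^{3r}\to\R$ such that
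\begin{equation}
\bigl|f(\bx)-G\bigl(\psi_1(\Lambda_1\bx),\dots,\psi_r(\Lambda_r\bx)\bigr)\bigr|\le\varepsilon
\qquad\text{for all }\bx\in[0,1]^d.
\label{eq:reduction}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. We describe its idea here. Put $\by=\Lambda\bx$, and think of $t$ as a \emph{block} that reads the coordinates $y_j$ with $j\in S_t$.

\paragraph{Walls.}
Each block cuts its domain into small cells by a \emph{wall}, which is a finite union of axis-parallel faces. Two of its three outputs report the cell containing its input, and both vanish on the wall. If more than $r/32$ blocks are off their walls, these reports locate $\bx$. The difficult inputs are those for which almost all blocks are on their walls.

\paragraph{Signals.}
On a face of a wall, some coordinate $y_j$ is constant. If the faces are placed generically, this constant identifies the face, and every other block that reads $y_j$ can recognize it. So the face acts as a signal from one block to others. We then replace each wall by a much finer one inside a thin neighborhood of it. The new faces depend on the signals received, and they form a second round of signals. Any number of rounds can be stored in the geometry of the walls in this way, with no additional neuron or layer.

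\paragraph{Voting.}
A coordinate can also take the value of a face by accident, and such false signals may far outnumber the true ones. However, $\by$ ranges over a $d$-dimensional subspace, so at most $d$ coordinates carry a signal in any round. The blocks use their signals to vote on candidate locations of $\bx$, and each block discards the candidates that contradict its own input. If the sets $S_t$ form an expander, then distant candidates receive little weight, while nearby candidates receive most of the weight in most rounds. The third outputs record the result, and their sum approximates $f$ on the difficult inputs.

Generic values on small boxes and the iteration on the residual come from the proof of (K). Expanders were used to tolerate faulty messages by \citet{dppu}, and our count of unproductive rounds is a multiplicative-weights argument \citep{littlestone}.

\begin{remark}[The dependence on $b$]
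With $b\approx d^{1/4}$, every continuous function of $d$ variables is approximated by a function of $O(d^{3/4})$ functions of $O(d^{3/4})$ linear forms each. The exponent $3$ in $K$ cannot be lowered below $1$: if $rK<d$, the matrices $\Lambda_t$ have a common kernel vector.
\end{remark}

\section{Optimal neuron count: $\Theta(d)$ hidden neurons}
\label{sec:neurons}

\paragraph{One stage.}
For integers $1\le b\le D$, put $r:=32\lceil D/(16b)\rceil$, so that $2D\le br\le34D$. Apply Theorem~\ref{thm:reduction} in dimension $D$, and represent each of the $3r$ scalar components of the maps $\psi_t$ by (K). This gives two hidden layers with $O(rK^2)=O(Db^5)$ neurons. It remains to approximate $G$, a function of $3r\le102D/b$ variables. The widths depend only on $D$ and $b$. The matrix $\Lambda$ and the final sums in (K) are absorbed into the adjacent affine maps.

\paragraph{The network.}
Fix a real $\beta\ge2^{16}$, and let $\beta_i:=\beta^{1.1^i}$ and $d_0:=d$. As long as $\beta_i<d_i$, apply one stage with $D=d_i$ and $b=\lceil\beta_i\rceil$, and call the new dimension $d_{i+1}$. Then
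\begin{equation}
d_{i+1}\beta_{i+1}^5\le102\,d_i\beta_i^{4.5}\le\tfrac12d_i\beta_i^5.
\label{eq:geometric}
\end{equation}
At the first $i$ with $\beta_i\ge d_i$, represent the remaining function by (K), using $O(d_i^2)\le O(d_i\beta_i)$ neurons. The errors~\eqref{eq:reduction} of the stages add up and can each be made arbitrarily small, so this pattern is flexibly universal. It has depth $2(i+1)$ and, by~\eqref{eq:geometric}, $O(d\beta^5)$ hidden neurons.

\begin{theorem}[Linear neuron count]
\label{thm:neurons}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=1pt,topsep=2pt]
\item There is an absolute constant $C$ such that, for all $d\ge1$ and $L\ge2$, some pattern with depth at most $L$ and at most $Cd^{1+6\cdot0.96^L}$ hidden neurons is universal for $\varrho$.
\item For every continuous superexpressive $\phi$, some pattern with $O(d)$ hidden neurons and depth $O(\log\log d)$ is universal for $\phi$.
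\end{enumerate}
In particular, $\nu_d^{\mathrm c}=\Theta(d)$.
\end{theorem}
\begin{proof}
Let $i_*:=\lfloor L/2\rfloor-1$ and $\beta:=\max\{2^{16},d^{1.1^{-i_*}}\}$. Since $\beta_{i_*}\ge d$ and the $d_i$ decrease, the construction stops at some $i\le i_*$. Moreover,
\[
5\cdot1.1^{-i_*}\le5\cdot1.1^{(3-L)/2}\le6\cdot0.96^L.
\]
Now Lemma~\ref{lem:single} gives (i). For (ii), take the least $L\ge2$ with $0.96^L\log_2d\le1$ and apply the same lemma. Finally, $\nu_d^{\mathrm c}\ge d+1$ for $d\ge2$ by \citep[Theorem~3.4]{cheng2026}.
\end{proof}

\section{Optimal weight count: $\Theta(d\,\alpha(d))$ weights}
\label{sec:weights}

\subsection{Sufficiency: a sparse version of the network}

The only dense part of a stage is the matrix $\Lambda$, and Theorem~\ref{thm:reduction} accepts any matrix in general position. We obtain one by the standard device of putting generic weights on a superconcentrator (see \citep[Theorem~1.3]{druckerli}).

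\begin{theorem}[Upper bound on weights]
\label{thm:weights-upper}
For every continuous superexpressive $\phi$, some pattern with $O(d\,\alpha(d))$ weights and hidden neurons and depth $O(\alpha(d)\log\log d)$ is universal for $\phi$.
\end{theorem}
\begin{proof}
Consider a stage of dimension $D$, with $n=br\le34D$. In the graph (S), keep $D$ inputs and the vertices reachable from them. Let every other remaining vertex compute a weighted sum of its predecessors. This defines a matrix $\Lambda\in\R^{n\times D}$. Each $D\times D$ minor is a polynomial in the edge weights. It equals $\pm1$ when the weights are $1$ on $D$ disjoint paths to the chosen outputs and $0$ elsewhere, so it is a nonzero polynomial. Hence some choice of weights puts $\Lambda$ in general position.

Place each vertex in the layer given by the length of the longest path ending at it. Subdivide the edges that skip layers, and prolong the outputs to a common layer. This realizes $\Lambda$ by $O(\alpha(D))$ layers of identity neurons, with $O(D\,\alpha(D))$ neurons and weights. Append the $3r$ networks (K), and a layer of $3r$ identity neurons that hold their outputs. The stage now has $O(D\,\alpha(D)+Db^5)$ neurons and weights.

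Use these stages in the construction of Section~\ref{sec:neurons} with $\beta=2^{16}$. There are $O(\log\log d)$ of them, and by~\eqref{eq:geometric} the total size is $O(d\,\alpha(d))$. Lemma~\ref{lem:single} finishes the proof.
\end{proof}

\subsection{Necessity: the inverse Ackermann factor cannot be removed}
\label{subsec:lower}

The lower bound has a topological part and a combinatorial part. The topological part says that a small set of inputs must influence many neurons before the network narrows, even after a slightly smaller set of vertices has been removed.

\begin{proposition}[Cut obstruction]
\label{prop:cut}
For every $d\ge8$ there are a polynomial $f_d$ and $\varepsilon_d>0$ with the following property. Let $\Phi$ be a flexible network with $|f_d-\Phi|\le\varepsilon_d$ on $[0,1]^d$, and let $1\le\ell\le L+1$. Let $C$ be a set of vertices in layers $0,\dots,\ell-1$, and let $I$ be a set of $|C|+2$ inputs. Let $R$ be the set of vertices in layers $0,\dots,\ell$ that are reached from $I$ by a directed path, possibly of length zero, containing no vertex of $C$. Then
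\[
|R|+2|C|+n_\ell+3>d.
\]
\end{proposition}

Appendix~\ref{app:cut} proves this by viewing the network as a two-party protocol with real messages, a viewpoint that goes back to \citet{abelson}. The combinatorial part finds a set $C$ that violates the inequality whenever the network has too few weights. It adapts the degree-gap method of \citet{ddpw}.

\begin{theorem}[Lower bound on weights]
\label{thm:weights-lower}
Let $d\ge8$. Suppose a flexible network with $N$ hidden neurons and $w$ weights approximates $f_d$ within $\varepsilon_d$. Then
\begin{equation}
d\le\Ack_{2\lambda+4}(\kappa),\qquad\text{where}\quad
\lambda:=\Bigl\lfloor\frac{4\min\{N,w\}}d\Bigr\rfloor+1,\quad
\kappa:=\Bigl\lceil\frac{4w}d\Bigr\rceil+2.
\label{eq:lower}
\end{equation}
In particular, $w\ge d\,(\alpha(d)-8)/8$. Together with Theorem~\ref{thm:weights-upper}, this gives
\[
w_d^{\mathrm c}=\Theta\bigl(d\,\alpha(d)\bigr).
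\]
\end{theorem}
The proof is in Appendix~\ref{app:gap}.

\begin{remark}[The two optima are incompatible]
If a family of universal patterns had $N=O(d)$ and $w=O(d\,\alpha(d))$, then~\eqref{eq:lower} would give $d\le\Ack_c(c\,\alpha(d))$ for a fixed integer $c$. This fails for large $d$, because $d>\Ack_{\alpha(d)-1}(\alpha(d)-1)$. With a discontinuous activation, the network of \citep{cheng2026} has the optimal order in both counts.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
We determine the orders of $\nu_d^{\mathrm c}$ and $w_d^{\mathrm c}$, but not their exact values. The constants in the upper bounds are very large and have not been optimized, so the gain over Kolmogorov's formula is asymptotic. The walls are refined many times, and the proof gives no useful bound on the bit length of the parameters. The results concern what a network can represent and do not provide a training method.

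\paragraph{Open problems.}
(i) Does $\nu_d^{\mathrm c}/d$ converge, and to what limit?
(ii) Is depth of order $\log\log d$ necessary for a linear neuron count?
(iii) What is the least exponent of $b$ for which Theorem~\ref{thm:reduction} holds?

\appendix
\section*{Appendix}

\section{Proofs of Section~\ref{sec:reduction}}
\label{app:reduction}

Throughout this appendix,
\[
m:=r/32,\qquad k:=2^{37}b^2,\qquad q:=k/64,\qquad\Gamma:=2^{17},
\]
so that $K=kb$ and $Km/n=2q$. Let $Y:=\Lambda[0,1]^d\subset\R^n$. For $\by\in Y$, write $\by^t:=(y_j)_{j\in S_t}$, and let $Y^t$ be the set of these vectors. Since $\Lambda$ is injective, we regard $f$ as a function on $Y$. Any $d$ rows of $\Lambda$ form an invertible matrix. Therefore, for every $g\in C(Y)$ and $\eta>0$, there is $\sigma>0$ such that, for $\by,\widetilde\by\in Y$,
\begin{equation}
|y_j-\widetilde y_j|\le\sigma\text{ for at least $d$ indices $j$}\quad\Longrightarrow\quad|g(\by)-g(\widetilde\by)|\le\eta.
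\label{eq:close}
\end{equation}

\subsection{The sets $S_t$}

Take $B_0$ from (R), and let $B$ be the $r\times n$ matrix formed by $b$ copies of $B_0$ side by side. Its entries are nonnegative integers and its rows sum to $K$. Define $S_t:=\{j:B_{tj}>0\}$, so that $|S_t|\le K$. For $H\subseteq[r]$ and $U\subseteq[n]$, put $B(H,U):=\sum_{t\in H,\,j\in U}B_{tj}$ and $B(t,U):=B(\{t\},U)$. The matrix $B-\frac Kn\bm1\bm1^\top$ has spectral norm at most $2\sqrt{kb}$, so
\begin{equation}
\Bigl|B(H,U)-\frac Kn|H||U|\Bigr|\le2\sqrt{K|H||U|}.
\label{eq:mixing}
\end{equation}
We call $H$ \emph{narrow} if $\bigl|\bigcup_{t\in H}S_t\bigr|<d$.

\begin{lemma}[Expansion]
\label{lem:expansion}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt,topsep=2pt]
\item Every narrow set has fewer than $m$ elements.
\item If $|U|=m$, then $B(t,U)\ge q$ for all but at most $m$ indices $t$.
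\item If $H$ is narrow and $B(t,U)\ge q$ for all $t\in H$, then $|H|\le\frac m{\Gamma d}|U|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $U=\bigcup_{t\in H}S_t$ we have $B(H,U)=K|H|$ and $|U|\le n/2$. By~\eqref{eq:mixing}, $K|H|/2\le2\sqrt{K|H|n/2}$. Hence $|H|\le8n/K=2^8m/k<m$.

(ii) Let $H:=\{t:B(t,U)<q\}$. Since $Km/n=2q$, \eqref{eq:mixing} gives $q|H|\le2\sqrt{K|H|m}$. Hence $|H|\le4Km/q^2=2^{14}bm/k<m$.

(iii) If $|U|\le m/4$, then~\eqref{eq:mixing} gives $q|H|/2\le2\sqrt{K|H||U|}$, so $|H|\le2^{16}b|U|/k$. If $|U|>m/4$, the proof of (i) gives $|H|\le2^{10}|U|/k$. In both cases $|H|\le2^{-21}|U|/b$. Finally, $m/(\Gamma d)=2^{-22}r/d\ge2^{-21}/b$.
\end{proof}

\subsection{Walls and signals}

Fix $\delta>0$. A \emph{box} is a product of bounded open intervals. A \emph{wall} for $t$ is a nonempty finite union $E_t\subset\R^{S_t}$ of boundaries of boxes such that every component of $\R^{S_t}\setminus E_t$ that meets $Y^t$ has diameter at most $\delta$. Walls exist: cover $Y^t$ by finitely many boxes of diameter at most $\delta$ and take their boundaries.

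A \emph{wall system} $\cW=(E_t,V_t)_{t\in[r]}$ consists of walls $E_t$ and open sets $V_t\supseteq E_t$. Its \emph{core} is
\[
Z(\cW):=\{\by\in Y:\ \by^t\in V_t\text{ for at least $r-m$ indices }t\}.
\]
A wall system $\cW'=(E'_t,V'_t)_t$ \emph{refines} $\cW$ if $V'_t\subseteq V_t$ for all $t$. In that case $Z(\cW')\subseteq Z(\cW)$.

For a finite set $\cA$ and $p\in[0,\infty)^{\cA}$, write $|p|:=\sum_ap[a]$, and let $\Delta:=\{p\in[0,\infty)^{\cA}:|p|\le1\}$. Inequalities between vectors are entrywise.

\begin{lemma}[One round of signals]
\label{lem:signal}
Let $\cW$ be a wall system, and let $p_t:\R^{S_t}\to\Delta$, $t\in[r]$, be continuous with positive entries. There are a refinement $\cW'$ and continuous maps $\mu_j:\R\to\Delta$, $j\in[n]$, such that for every $\by\in Y$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em,itemsep=1pt,topsep=2pt]
\item $\mu_j(y_j)\ne0$ for at most $d$ indices $j$;
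\item there is an injection $t\mapsto j(t)$ from $\{t:\by^t\in V'_t\}$ to $[n]$ with $\mu_{j(t)}(y_{j(t)})\ge\frac12p_t(\by^t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $\bz\in E_t$ has an open neighborhood in $V_t$, of diameter at most $\delta$, on which $p_t\le2p_t(\bz)$. Cover the compact set $E_t$ by a finite family $\mathcal Q_t$ of boxes $Q$, each with its closure inside such a neighborhood $N_Q$. Give $Q$ the corresponding label $p_Q:=p_t(\bz)$. These properties survive small changes of the endpoints of the boxes.

Let $O_j$ be the set of endpoints in coordinate $j$ of all boxes in all $\mathcal Q_t$ with $j\in S_t$. After a small perturbation, we may assume that all endpoints are distinct and that no $\by\in Y$ has $y_j\in O_j$ for $d+1$ indices $j$. Indeed, any $d+1$ coordinates satisfy a nontrivial linear relation on $Y$, so these conditions fail only on finitely many hyperplanes in the space of all endpoints. By compactness, there is $\rho>0$ such that distinct endpoints are more than $4\rho$ apart and no $\by\in Y$ has $\operatorname{dist}(y_j,O_j)\le2\rho$ for $d+1$ indices $j$.

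If $o\in O_j$ is an endpoint of $Q$, let $\mu_j$ equal $p_Q$ on $[o-\rho,o+\rho]$ and decrease linearly to $0$ at $o\pm2\rho$. Let $\mu_j$ vanish elsewhere. This gives (a). Define
\[
E'_t:=\bigcup_{Q\in\mathcal Q_t}\partial Q,\qquad
V'_t:=\bigcup_{Q\in\mathcal Q_t}\ \bigcup_{j\in S_t}\ \bigcup_{o}\ \{\bz\in N_Q:|z_j-o|<\rho\},
\]
where $o$ ranges over the two endpoints of $Q$ in coordinate $j$. Then $V'_t$ is open and $E'_t\subseteq V'_t\subseteq V_t$. A connected set that avoids $E'_t$ either lies in one box of $\mathcal Q_t$, or avoids all these boxes and hence avoids $E_t$. So $E'_t$ is a wall.

If $\by^t\in V'_t$, choose a corresponding triple $(Q,j,o)$ and put $j(t):=j$. Then $\mu_j(y_j)=p_Q\ge\frac12p_t(\by^t)$. The number $y_j$ is within $\rho$ of at most one point of $O_j$, and that point determines $Q$ and $t$. Hence $t\mapsto j(t)$ is injective.
\end{proof}

\subsection{Voting}

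\begin{lemma}[Halving the error on the core]
\label{lem:halving}
Let $\cW$ be a wall system, and let $g\in C(Y)$ with $|g|\le1$. There are a refinement $\cW'$ and continuous functions $h_t:\R^{S_t}\to\R$ such that
\[
\Bigl|g(\by)-\sum_{t=1}^rh_t(\by^t)\Bigr|\le\frac12\qquad\text{for all }\by\in Z(\cW').
\]
\end{lemma}

\paragraph{Step 1: the construction.}
Choose $\sigma$ as in~\eqref{eq:close} for $g$ and $\eta=1/8$. Let $\cA\subset Y$ be a finite set of \emph{candidates} such that every point of $Y$ is within $\sigma/2$ of one of them. For $a\in\cA$, let $\chi_{t,a}:\R^{S_t}\to[0,1]$ be continuous, equal to $1$ within distance $\sigma/2$ of $a^t$, and equal to $0$ at distance at least $\sigma$ from $a^t$.

For $\zeta\in[0,\infty)^{S_t}$, let $\vote_t(\zeta)$ be the $q$th largest entry of the list in which $\zeta_j$ appears $B_{tj}$ times. This is a continuous function of $\zeta$, and
\begin{equation}
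\vote_t(\zeta)\ge\theta\quad\Longleftrightarrow\quad B\bigl(t,\{j:\zeta_j\ge\theta\}\bigr)\ge q.
\label{eq:vote}
\end{equation}
Fix $T\in\N_+$ with $2^T\ge|\cA|$. Start from $\cW^0:=\cW$ and the constant maps $p_t^0[a]:=1/|\cA|$. In round $s=0,\dots,T-1$, apply Lemma~\ref{lem:signal} to $\cW^s$ and $(p_t^s)_t$. This yields $\cW^{s+1}$ and $(\mu_j^s)_j$. For $\bz\in\R^{S_t}$, define
\begin{equation}
\begin{gathered}
v_t^s(\bz)[a]:=\Gamma\,\chi_{t,a}(\bz)\,\vote_t\bigl((\mu_j^s(z_j)[a])_{j\in S_t}\bigr),\\
e_t^s:=\frac{v_t^s}{\max\{1,|v_t^s|\}},\qquad
p_t^{s+1}:=\tfrac12\bigl(p_t^s+e_t^s\bigr).
\end{gathered}
\label{eq:update}
\end{equation}
The maps $p_t^{s+1}$ are again continuous, $\Delta$-valued and entrywise positive, so the next round is defined. Finally, put $\cW':=\cW^T$ and
\[
h_t(\bz):=\frac1{rT}\sum_{s=0}^{T-1}\sum_{a\in\cA}e_t^s(\bz)[a]\,g(a).
\]
Fix $\by\in Z(\cW')$. From now on, $p_t^s,v_t^s,e_t^s,\chi_{t,a}$ are evaluated at $\by^t$, and $\mu_j^s$ at $y_j$.

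\paragraph{Step 2: wrong candidates receive little weight.}
Call $a\in\cA$ \emph{wrong} if $|g(a)-g(\by)|>1/8$. For a wrong $a$, the set $\{t:\chi_{t,a}>0\}$ is narrow by~\eqref{eq:close}. Fix a round $s$, and for $\theta>0$ put
\[
U_\theta:=\{j:\mu_j^s[a]\ge\theta\},\qquad H_\theta:=\{t:\chi_{t,a}>0,\ B(t,U_\theta)\ge q\}.
\]
By~\eqref{eq:vote} and Lemma~\ref{lem:expansion}(iii),
\[
\sum_te_t^s[a]\le\sum_tv_t^s[a]\le\Gamma\int_0^\infty|H_\theta|\,d\theta
\le\frac md\int_0^\infty|U_\theta|\,d\theta=\frac md\sum_j\mu_j^s[a].
\]
Lemma~\ref{lem:signal}(a) gives $\sum_j|\mu_j^s|\le d$. Summing over the wrong candidates, we obtain
\begin{equation}
\sum_t\ \sum_{a\text{ wrong}}e_t^s[a]\le m\qquad\text{in every round }s.
\label{eq:wrong}
\end{equation}

\paragraph{Step 3: in most rounds, most blocks have total weight one.}
Call round $s$ \emph{slack} if $|e_t^s|<1$ for at least $3m$ indices $t$. We show that at most $T/8$ rounds are slack.

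Choose $a_*\in\cA$ within $\sigma/2$ of $\by$, so that $\chi_{t,a_*}=1$ for all $t$. Let $H_*:=\{t:\by^t\in V'_t\}$, which has at least $r-m$ elements. Let $u_s$ be the $m$th largest of the numbers $p_t^s[a_*]$, $t\in H_*$. By~\eqref{eq:update}, $u_{s+1}\ge u_s/2$ in every round.

Since $\cW'$ refines $\cW^{s+1}$, Lemma~\ref{lem:signal}(b) gives $m$ distinct indices $j$ with $\mu_j^s[a_*]\ge u_s/2$. By Lemma~\ref{lem:expansion}(ii) and~\eqref{eq:vote},
\begin{equation}
v_t^s[a_*]\ge\Gamma u_s/2\qquad\text{for all but at most $m$ indices }t.
\label{eq:heard}
\end{equation}
In a slack round, $e_t^s=v_t^s$ for at least $3m$ indices. At most $m$ of them lie outside $H_*$, and at most $m$ violate~\eqref{eq:heard}. So at least $m$ indices in $H_*$ satisfy $p_t^{s+1}[a_*]\ge\Gamma u_s/4$, that is, $u_{s+1}\ge2^{16}\cdot u_s/2$. If $T'$ rounds are slack, then
\[
1\ge u_T\ge2^{16T'}\,2^{-T}u_0\ge2^{16T'-2T}.
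\]
Hence $T'\le T/8$.

\paragraph{Step 4: the error.}
Let $\bar e:=\frac1{rT}\sum_{s,t}e_t^s\in\Delta$, so that $\sum_th_t(\by^t)=\sum_a\bar e[a]\,g(a)$. By Step~3, $|\bar e|\ge\frac78\cdot\frac{29}{32}>\frac34$. By~\eqref{eq:wrong}, the wrong candidates have total weight at most $\frac1{32}$ in $\bar e$. Therefore
\[
\Bigl|g(\by)-\sum_a\bar e[a]\,g(a)\Bigr|
\le(1-|\bar e|)+\sum_a\bar e[a]\,|g(\by)-g(a)|
\le\frac14+\frac18+\frac2{32}<\frac12.
\]
This proves Lemma~\ref{lem:halving}.\qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

By scaling, assume $|f|\le1$. Let $\delta$ be the number $\sigma$ given by~\eqref{eq:close} for $f$ and $\eta=\varepsilon/2$.

\paragraph{Step 1: approximation on the core.}
We claim that for every $i\ge0$ there are a wall system and continuous functions $h_t$ such that $|f(\by)-\sum_th_t(\by^t)|\le2^{-i}$ on its core. For $i=0$, take any wall system and $h_t=0$. Given the claim for $i$, let $g(\by)$ be $2^i\bigl(f(\by)-\sum_th_t(\by^t)\bigr)$ truncated to $[-1,1]$. The truncation changes nothing on the core. Apply Lemma~\ref{lem:halving} to $g$, and add $2^{-i}$ times the resulting functions to the $h_t$. The new core lies in the old one, so the claim holds for $i+1$.

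Fix $\cW=(E_t,V_t)_t$ and $(h_t)_t$ for which the error on the core is at most $\varepsilon/4$.

\paragraph{Step 2: the features.}
The set $\R^{S_t}\setminus E_t$ has finitely many components. Number them by distinct positive integers, let $\iota_t(\bz)$ be the number of the component containing $\bz$, and put $\iota_t:=0$ on $E_t$. The map
\[
\bz\longmapsto\bigl(\operatorname{dist}(\bz,E_t),\ \iota_t(\bz)\operatorname{dist}(\bz,E_t),\ h_t(\bz)\bigr)
\]
is continuous. Define $\psi_t$ by applying a homeomorphism $\R\to(0,1)$ to each of its three coordinates, and let $\Psi(\by):=(\psi_t(\by^t))_{t\in[r]}$.

\paragraph{Step 3: $f$ is nearly constant on the fibers of $\Psi$.}
Suppose $\Psi(\by)=\Psi(\widetilde\by)$. The set $H:=\{t:\by^t\notin E_t\}$ is then the same for $\by$ and $\widetilde\by$.

If $|H|\le m$, both points lie in the core and $\sum_th_t(\by^t)=\sum_th_t(\widetilde\by^t)$. Step~1 gives $|f(\by)-f(\widetilde\by)|\le\varepsilon/2$.

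If $|H|>m$, then $H$ is not narrow, by Lemma~\ref{lem:expansion}(i). For each $t\in H$, the points $\by^t$ and $\widetilde\by^t$ lie in the same component of $\R^{S_t}\setminus E_t$. So $\by$ and $\widetilde\by$ differ by at most $\delta$ in at least $d$ coordinates, and again $|f(\by)-f(\widetilde\by)|\le\varepsilon/2$.

\paragraph{Step 4: the outer function.}
By Step~3 and compactness, there is $\gamma>0$ such that $\|\Psi(\by)-\Psi(\widetilde\by)\|_\infty<\gamma$ implies $|f(\by)-f(\widetilde\by)|<\varepsilon$. Cover $\Psi(Y)$ by finitely many open balls of radius $\gamma$ with centers $\Psi(\by_i)$. Let $(\pi_i)_i$ be a partition of unity on $\Psi(Y)$ subordinate to this cover, and put $G:=\sum_if(\by_i)\pi_i$. Then $|f-G\circ\Psi|\le\varepsilon$ on $Y$. Extend $G$ to $[0,1]^{3r}$ by Tietze's theorem.\qed

\section{Proofs of Section~\ref{subsec:lower}}

\subsection{Proof of Proposition~\ref{prop:cut}}
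\label{app:cut}

\paragraph{Step 1: a compact family of grids.}
We use the product of spheres indexed by a binary tree from \citet{gromov}. Fix a power of two $s=2^h\ge d$, and let $I\subseteq[d]$ with $|I|\ge2$. Choose a Euclidean unit vector $\bu_\tau\in\R^I$ for each of the $s-1$ sign words $\tau$ of length less than $h$. For $\sigma\in\{\pm1\}^h$, put
\[
\bx_\sigma:=\bigl(\tfrac12,\dots,\tfrac12\bigr)+\sum_{i=1}^h4^{-i}\sigma_i\,\bu_{\sigma_1\cdots\sigma_{i-1}}\in[0,1]^I.
\]
These $s$ points are distinct, since $4^{-i}>\sum_{j>i}4^{-j}$, and they determine the vectors $\bu_\tau$. The configurations $(\bx_\sigma)_\sigma$ therefore form a closed manifold $\cM_I\cong(\mathbb S^{|I|-1})^{s-1}$.

Let $\mathcal G$ be the automorphism group of the rooted binary tree with leaves $\sigma$. It has order $2^{s-1}$ and acts on $\cM_I$ by permuting the points: exchanging the two subtrees below $\tau$ negates $\bu_\tau$ and exchanges the vectors in those subtrees. The action is free because the points are distinct.

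For a partition $[d]=I\sqcup J$ with $|I|,|J|\ge2$, let $\cM:=\cM_I\times\cM_J$, which has dimension $(d-2)(s-1)$. Each element $\bigl((\bx_\sigma),(\bx'_\sigma)\bigr)$ of $\cM$ gives a \emph{grid} of $s^2$ distinct points $(\bx_\sigma,\bx'_{\sigma'})\in[0,1]^d$.

\paragraph{Step 2: a polynomial that varies on every grid.}
Let $\mathcal P$ be the space of polynomials in $d$ variables of degree at most $s^2$. They interpolate arbitrary values at any $s^2$ distinct points. So the polynomials that are constant on a given grid form a subspace of codimension $s^2-1$. These subspaces form a smooth vector bundle over $\cM$, whose total space has dimension
\[
\dim\mathcal P-(s^2-1)+(d-2)(s-1)<\dim\mathcal P.
\]
Their union thus has measure zero in $\mathcal P$. There are finitely many partitions, so some $f_d\in\mathcal P$ is nonconstant on every grid of every partition. By compactness, there is $\varepsilon_d>0$ such that the oscillation of $f_d$ on every grid exceeds $2\varepsilon_d$. Hence a function within $\varepsilon_d$ of $f_d$ is constant on no grid.

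\paragraph{Step 3: a short protocol is constant on some grid.}
A \emph{protocol} is a finite sequence of real messages $c_1,c_2,\dots$ in a fixed order. Each is either an \emph{$I$-message} $c_i=\theta_i(\bx_I,c_1,\dots,c_{i-1})$ or a \emph{$J$-message} $c_i=\theta_i(\bx_J,c_1,\dots,c_{i-1})$, where $\theta_i$ is continuous and defined for all real values of the earlier messages. We claim that if there are at most $|I|-1$ $I$-messages and at most $|J|-1$ $J$-messages, then there is a grid on which all messages are constant.

Append zero messages so that both bounds are equalities. At a point of $\cM$, define recursively, for an $I$-message,
\[
\bar c_i:=\frac1s\sum_\sigma\theta_i(\bx_\sigma,\bar c_1,\dots,\bar c_{i-1}),\qquad
D_i:=\bigl(\theta_i(\bx_\sigma,\bar c_1,\dots,\bar c_{i-1})-\bar c_i\bigr)_\sigma\in\R_0^s,
\]
where $\R_0^s$ is the space of vectors with sum zero. For a $J$-message, use $\bx'_\sigma$ in place of $\bx_\sigma$. The numbers $\bar c_i$ are invariant under $\mathcal G\times\mathcal G$. So $D=(D_i)_i:\cM\to(\R_0^s)^{d-2}$ is equivariant, where the first factor of $\mathcal G\times\mathcal G$ permutes the entries for $I$-messages and the second those for $J$-messages. Thus $D$ is a continuous section of a vector bundle over the closed manifold $\cM/(\mathcal G\times\mathcal G)$, and the rank of this bundle equals the dimension of the base. The bundle does not depend on the functions $\theta_i$.

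Consider the protocol whose messages are all coordinates of $\bx_I$ but the last, and all coordinates of $\bx_J$ but the last. Its map $D$ deletes the last coordinate of every $\bu_\tau$ and then applies a linear isomorphism, because the vectors $(\sigma_i\bm1[\sigma_1\cdots\sigma_{i-1}=\tau])_\sigma$, where $\tau$ has length $i-1$, form an orthogonal basis of $\R_0^s$. So this $D$ vanishes exactly when every $\bu_\tau$ is a pole of its sphere. These $2^{2(s-1)}$ zeros are transversal and form one orbit. The bundle therefore has a section with exactly one zero, which is transversal. Its top Stiefel--Whitney class is then nonzero, and every continuous section has a zero.

At a zero of $D$ for the given protocol, induction on $i$ shows that $c_i=\bar c_i$ at every point of the grid. This proves the claim.

\paragraph{Step 4: the network as a protocol.}
Suppose that $|R|+2|C|+n_\ell+3\le d$, and let $J:=[d]\setminus I$. The set $R$ contains $I\setminus C$, so $|R|\ge2$ and $|J|\ge2$. The first party knows $\bx_I$ and owns the inputs in $I$ and the non-input vertices in $R\cup C$. The second party knows $\bx_J$ and owns all other vertices of layers $0,\dots,\ell$. Every vertex of the first party lies in $R\cup C$.

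The parties evaluate their vertices layer by layer. The first party announces the value of each of its vertices in $C$ as soon as it is known. A vertex of the second party has no predecessor in $R$, since it would otherwise lie in $R\cup C$. So the second party can evaluate it. For each non-input vertex of the first party, the second party announces the weighted sum of those predecessors that it owns, and the first party then evaluates the vertex. At the end, the second party announces its values in layer $\ell$. The first party evaluates the remaining layers and announces $\Phi(\bx)$.

All messages are continuous functions of the required form. There are at most $|C|+1=|I|-1$ $I$-messages, and at most
\[
|R|+|C|+n_\ell\le d-|C|-3=|J|-1
\]
$J$-messages. By Step~3, $\Phi$ is constant on some grid, which contradicts Step~2.\qed

\subsection{Proof of Theorem~\ref{thm:weights-lower}}
\label{app:gap}

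\paragraph{Step 1: an early narrow layer.}
Repeatedly delete hidden neurons that have no incoming weight, absorbing their constant values into the biases of the next layer. The network is nonconstant by Step~2 of Appendix~\ref{app:cut}, so no layer becomes empty, $w\ge1$ and $\kappa\ge3$. Let $\ell\ge1$ be the first layer with $n_\ell\le d/4$. It exists because the output layer has one vertex. Layers $1,\dots,\ell-1$ each contain more than $d/4$ hidden neurons, and each of these has an incoming weight. Hence
\begin{equation}
\ell\le\lambda\le\kappa-1,\qquad w\le\kappa d/4.
\label{eq:ell}
\end{equation}

\paragraph{Step 2: gaps in the out-degrees.}
For integers $t\ge\kappa$, define $F_0(t):=t^{\kappa+3}$ and $F_{i+1}(t):=F_i^{\circ F_0(t)}(t)$. Put $\tau_\ell:=\kappa$, and choose $\tau_{\ell-1},\dots,\tau_0$ in this order as follows. The intervals
\[
\bigl(F_i^{\circ j}(\tau_{i+1}),\,F_i^{\circ(j+1)}(\tau_{i+1})\bigr],\qquad0\le j<F_0(\tau_{i+1}),
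\]
are disjoint. So for one of them, which we call $(\tau_i,F_i(\tau_i)]$, the vertices of layer $i$ with out-degree in it emit at most $w/F_0(\tau_{i+1})$ edges in total. By construction, $\tau_i\ge\tau_{i+1}$ and $F_i(\tau_i)\le F_{i+1}(\tau_{i+1})$. Thus $T:=F_0(\tau_0)$ satisfies $T\le F_i(\tau_i)\le F_\ell(\kappa)$ for all $i\le\ell$.

Call a vertex of layer $i<\ell$ \emph{light} if its out-degree is at most $\tau_i$, \emph{heavy} if it is not light and its out-degree exceeds $T$, and \emph{medium} otherwise. The medium vertices of layer $i$ emit at most $w/\tau_{i+1}^{\kappa+3}$ edges.

\paragraph{Step 3: removing the heavy vertices.}
Suppose that $T\le d/8$. Let $C$ be the set of heavy vertices. By~\eqref{eq:ell}, $|C|\le w/T\le w/\kappa^3\le d/36$. Let $I$ be any set of $|C|+2$ inputs, and define $R$ as in Proposition~\ref{prop:cut}.

Call a path in layers $0,\dots,\ell$ \emph{light} if all its vertices except possibly the last are light. At most $(\ell+1)\tau_i^\ell\le\tau_i^\kappa$ light paths start at a given vertex of layer $i$. Every vertex of $R$ is the end of a light path that starts either in $I$ or at the head of an edge leaving a medium vertex. Consequently,
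\[
|R|\le\Bigl(\frac wT+2\Bigr)\tau_0^\kappa+\sum_{i=0}^{\ell-1}\frac{w}{\tau_{i+1}^{\kappa+3}}\,\tau_{i+1}^\kappa
\le\frac{(\ell+1)w}{\kappa^3}+T\le\frac d{12}+\frac d8<\frac d4.
\]
Since $d\ge8$, it follows that
\[
|R|+2|C|+n_\ell+3\le\Bigl(\frac14+\frac1{18}+\frac14+\frac38\Bigr)d<d.
\]
This contradicts Proposition~\ref{prop:cut}. Therefore $d<8T\le8F_\ell(\kappa)$.

\paragraph{Step 4: comparison with the Ackermann function.}
For $t\ge\kappa\ge3$, we have $F_0(t)\le t^{2t}\le\Ack_2(\Ack_2(t))\le\Ack_3(t)$. If $F_i\le\Ack_j$ on this range and $j\ge3$, then
\[
F_{i+1}(t)\le\Ack_j^{\circ\Ack_j(t)}\bigl(\Ack_j(t)\bigr)=\Ack_{j+1}\bigl(\Ack_j(t)\bigr)\le\Ack_{j+2}(t).
\]
Hence $F_\ell(\kappa)\le\Ack_{2\ell+3}(\kappa)$. Since $\Ack_{2\ell+3}(t)\ge t2^t\ge8t$ for $t\ge3$, Step~3 gives $d\le\Ack_{2\ell+4}(\kappa)$. With $\ell\le\lambda$, this is~\eqref{eq:lower}.

Finally, $\lambda\le\kappa-1$ gives $d\le\Ack_{2\kappa+2}(2\kappa+2)$. Therefore $\alpha(d)\le2\kappa+2\le8w/d+8$, that is, $w\ge d\,(\alpha(d)-8)/8$.\qed

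\end{document}
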